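# THE POINTWISE EFFICIENCY BOUND FOR THE MEAN FUNCTION OF A COUNTING PROCESS BASED ON PANEL COUNTS WITH SEPARATED VISITS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately the mean function of a counting process can be estimated at a point from panel counts, with no model for the process. The visits are separated, independent of the process, and have a smooth unknown law. For every process with a finite fourth moment and a continuous positive mean rate near the point, we find the exact local asymptotic minimax probability of over- or underestimation at the cube-root rate. It is governed by a residual variance $V$, and is attained by adjusting the counts with nonlinear control variates. If the intensity lies between positive constants, the isotonic regression of the adjusted counts has a Chernoff limit with noise level $V$, and no monotone estimator has a locally uniform isotonic limit process with a lower level. Generalized least squares can miss the bound by an arbitrarily large factor, even with the true inverse covariance as its weight.

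*Key words and phrases:* Control variates, cube-root asymptotics, generalized least squares, isotonic regression, local asymptotic minimax.

## 1. Introduction

Let $N(t)$ count a subject's events up to time $t$, and suppose that $N$ is recorded only at a few visits. We ask how well $\Lambda_0(t_0)=\mathrm E N(t_0)$ can be estimated from $n$ subjects when no model is assumed for $N$.

Sun and Kalbfleisch (1995) proposed the isotonic regression of the pooled counts. Wellner and Zhang (2000) found its cube-root limit, and that of a one-step version of the Poisson maximum likelihood estimator. Hu, Lagakos and Lockhart (2009) introduced monotone generalized least squares (GLS). Their simulations favoured inverse covariance weights for non-Poisson counts, and they left open the asymptotic variance and the most efficient weight.

For interval censoring, where there is a single event, see Groeneboom (1996, 2025) for limit theory and Groeneboom and Ketelaars (2011) for minimax lower bounds. In kernel regression for longitudinal data, Wang (2003) showed that inverse covariance weights are best within a class of linear estimators, and Chen, Fan and Jin (2008) studied linear minimax efficiency. We know of no attainable pointwise bound that covers all estimators and general counting processes.

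This paper gives such a bound for separated, independent visits with a smooth law, together with an estimator that attains it. We show that the inverse covariance is the best GLS weight, but that it can be far from efficient. The source of the gain is that some functions of a subject's counts, once averaged over the visit schedule, do not jump when the path jumps. Their means are smoother than $\Lambda_0$ whatever the law of $N$. They can therefore be centred at negligible cost and used as control variates. A duality argument shows that they exhaust the possible gain.

Several ingredients are borrowed. Projection on terms whose mean is fixed by the observation mechanism is familiar from missing data theory (Robins, Rotnitzky and Zhao (1994)). Young, Shah and Samworth (2026) centre a score over a wider window, relying on smoothness of the error law; here the smoothness comes from the schedule. Our risk criterion is that of Huber (1968), and pairing a two-point bound with a kernel follows Donoho (1994).

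Section 2 states the bound and Section 3 constructs the estimators. Section 4 compares them with GLS, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. An Efficiency Bound

A *path* is a right-continuous step function $\omega$ on $[0,\tau]$ with $\omega(0)=0$ and finitely many unit jumps. Let $P$ be the law of the random path $N$. The visit times $0<T_1<\dots<T_K\le\tau$, with $K$ random, are independent of $N$. We observe $n$ independent copies of these times and the counts at them.

Let $\mu(A)$ be the expected number of visits in $A$. Let $G_t$ be the law of the vector $\mathbf s$ of a subject's *other* visit times, possibly empty, given a visit at $t$. That is,
$$\mathrm E\sum_{j}F(T_j,\mathbf T_{-j})=\iint F(t,\mathbf s)\,G_t(d\mathbf s)\,\mu(dt).$$
Fix a compact interval $J\subset(0,\tau)$ with $t_0$ in its interior. Write $\|\cdot\|_1$ for the total variation norm.

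*Condition A:* $\mathrm EN(\tau)^4<\infty$, $\Lambda_0$ is continuously differentiable near $t_0$, and $\lambda=\Lambda_0'(t_0)>0$.

*Condition B:* For some $\epsilon>0$, all gaps $T_j-T_{j-1}$ are at least $\epsilon$, where $T_0=0$. On $[0,\tau)$, $\mu$ has a bounded density $g$, continuous and positive on $J$. There are a constant $C$ and signed measures $\dot G_t$ such that, for $t,u\in J$ and Borel sets $A$,
$$\|\dot G_t\|_1\le C,\qquad \|G_u-G_t-(u-t)\dot G_t\|_1\le C(u-t)^2,\qquad \int\#(\mathbf s\cap A)\,dG_t\le C\mu(A).$$

For example, the visits may fall independently in separated windows, with continuous positive densities, and be missed independently. Then $G_t$ is constant within a window. A closing visit at $\tau$ is allowed. The next condition is used only where stated.

*Condition C:* The intensity of $N$, given its own past, lies between two positive constants.

Put $G=G_{t_0}$ and $g_0=g(t_0)$. We consider functions $f(\mathbf s,\mathbf x,y)$, where $\mathbf x$ holds the counts at the other visits and $y$ is the current count. Define
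$$\|f\|_P^2=\int \mathrm E_P\,f\{\mathbf s,N(\mathbf s),N(t_0)\}^2\,G(d\mathbf s).$$
For a law $H$ of $\mathbf s$ and a path $\omega$ that jumps at $t$, let
$$D_{t,H}f(\omega)=\int\big[f\{\mathbf s,\omega(\mathbf s),\omega(t)\}-f\{\mathbf s,\omega(\mathbf s),\omega(t-)\}\big]H(d\mathbf s),\tag{2.1}$$
and let $|f|_{t,H}$ be the supremum of $|D_{t,H}f|$ over such paths. Write $D=D_{t_0,G}$ and $f^{(m)}(\mathbf s,\mathbf x,y)=f(\mathbf s,\mathbf x\wedge m,y\wedge m)$.

Call $f$ *neutral* if $Df\equiv0$, $f=f^{(m)}$ for some $m$, and $\max_{\mathbf x,y}|f|\in L_2(G)$. Examples are bounded functions of $(\mathbf s,\mathbf x\wedge m)$, and $a(\mathbf s)1\{y>j\}$ with $a$ bounded and $\int a\,dG=0$. The bound is
$$V=V(P)=g_0^{-1}\inf\{\|y-f\|_P^2:\ f\text{ neutral}\}.\tag{2.2}$$

Let $I_n=[t_0-n^{-1/7},t_0+n^{-1/7}]$. For $\delta\ge0$ and $0<L\le\lambda/2$, let $\mathcal P_n(\delta,L)$ consist of all path laws $P'$ such that

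- $\|P'-P\|_1\le\delta$ and $\mathrm E_{P'}N(\tau)^4\le \mathrm E_PN(\tau)^4+1$;
- $\Lambda_{P'}(t)-\lambda t$ is $L$-Lipschitz on $I_n$, where $\Lambda_{P'}$ is the mean function.

This neighbourhood contains $P$ for large $n$. For $z>0$, define the minimax risk
$$R_n(\delta,L)=\inf_{\hat\theta}\ \sup_{P'\in\mathcal P_n(\delta,L)}\ \max_{\pm}\ \Pr\nolimits_{P'}\big[\pm\{\hat\theta-\Lambda_{P'}(t_0)\}>z(L/n)^{1/3}\big],$$
where the infimum is over all estimators, randomized or not.

**Theorem 1.** *Assume Conditions A and B. Then*
$$\lim_{\delta\downarrow0}\liminf_{L\downarrow0}\liminf_{n\to\infty}R_n(\delta,L)=\lim_{\delta\downarrow0}\limsup_{L\downarrow0}\limsup_{n\to\infty}R_n(\delta,L)=\Phi\Big(-\sqrt{\frac{2z^3}{3V}}\Big),$$
*where $\Phi$ is the standard normal distribution function and the right side is $0$ if $V=0$. The lower bound holds even if the visit law is known. The estimator (3.2) attains the bound without knowledge of that law or of $P$.*

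## 3. Estimators That Attain the Bound

### 3.1. Adjusted counts

Put $\ell=\lceil\log n\rceil$. Cut $J$ into blocks of length $b_n=\ell n^{-1/3}$, using a uniformly random offset, and discard incomplete blocks. Set aside $\lceil n/\ell\rceil$ subjects as a pilot sample.

Divide $[0,\tau]$ into $\ell^5$ equal half-open intervals and the point $\tau$. The *cell* of $\mathbf s$ records which of these sets contain its coordinates. Let $\mathcal C_n$ be the class of functions, bounded by $\ell^3$, that depend only on the cell of $\mathbf s$ and on $(\mathbf x\wedge\ell,y\wedge\ell)$.

For a visit at time $T$, let $\mathbf S$ be the subject's other visit times. In a block $A$ with left end $a$, let $\hat G_A$ be the empirical law of $\mathbf S$ over the pilot visits. Choose $\hat f_A\in\mathcal C_n$ to minimize
$$\sum_{\text{pilot visits in }A}\big[N(T)-f\{\mathbf S,N(\mathbf S),N(T)\}\big]^2\quad\text{subject to}\quad|f|_{a,\hat G_A}\le\ell^{-2}.\tag{3.1}$$
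This is a finite quadratic program. Take its solution of least Euclidean norm, and take $0$ if there are no pilot visits.

For the remaining subjects' visits in $A$, compute $U=\hat f_A\{\mathbf S,N(\mathbf S),N(T)\}$ and fit a least squares line $\hat q_A(T)$ to these values. The *adjusted counts* are
$$Y=N(T)-\{U-\hat q_A(T)\}.$$

### 3.2. A kernel estimator and a monotone estimator

With $k(u)=(zL^{1/3}-L|u|)_+$, the estimator in Theorem 1 is
$$\hat\theta_n=\frac{\sum k\{n^{1/3}(T-t_0)\}\,Y}{\sum k\{n^{1/3}(T-t_0)\}}.\tag{3.2}$$

Let $\tilde\Lambda_n$ be the ordinary isotonic regression of all the $Y$'s on their times, as a right-continuous step function. This single curve does not depend on $t_0$, $z$ or $L$.

Let $\mathbb B$ be two-sided Brownian motion and $Z=\operatorname{argmin}\{\mathbb B(u)+u^2\}$. Let $\mathcal Z_{h,v}(u)$ be the slope of the greatest convex minorant of $\int_0^uh+\sqrt v\,\mathbb B(u)$. This is the isotonic regression of a signal $h$ in white noise of level $v$.

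**Theorem 2.** *Assume Conditions A and B.*

*(a) For every $x>0$,*
$$\limsup_n\Pr\{n^{1/3}|\tilde\Lambda_n(t_0)-\Lambda_0(t_0)|>x\}\le\Pr\{(4\lambda V)^{1/3}|Z|>x\}.$$

*(b) Assume also Condition C. Let $P_n\in\mathcal P_n(\delta_n,L)$ with $\delta_n\to0$, and suppose its mean satisfies*
$$h_n(u):=n^{1/3}\{\Lambda_n(t_0+un^{-1/3})-\Lambda_n(t_0)\}\to h(u).$$
*Under $P_n$, the process $n^{1/3}\{\tilde\Lambda_n(t_0+un^{-1/3})-\Lambda_n(t_0)\}$ converges to $\mathcal Z_{h,V}$ in finite-dimensional distributions. In particular, under $P$,*
$$n^{1/3}\{\tilde\Lambda_n(t_0)-\Lambda_0(t_0)\}\Rightarrow(4\lambda V)^{1/3}Z.$$

*(c) Assume Condition C. If a sequence of monotone estimators has the process limit in (b) for all such $P_n$, with a constant $v$ in place of $V$, then $v\ge V$.*

## 4. Comparison with Choices of Weight Function

### 4.1. The best weight

Let $\mathbf N$ and $\boldsymbol\Lambda$ list the values of $N$ and $\Lambda$ at a subject's visits. The estimator $\hat\Lambda_n$ of Hu, Lagakos and Lockhart (2009) minimizes $\sum_i(\mathbf N_i-\boldsymbol\Lambda_i)'\mathbf W_i(\mathbf N_i-\boldsymbol\Lambda_i)$ over nonnegative nondecreasing $\Lambda$, where $\mathbf W$ is a symmetric matrix determined by the visit times. We use its right-continuous step version. Let $\Sigma$ be the covariance of $\mathbf N$ given the times, and let the index $0$ mark the visit at $t_0$.

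The following limit is needed for the comparison. Its form is anticipated by Wellner and Zhang (2000) and Groeneboom (2025).

**Theorem 3.** *Assume Conditions A and B. Suppose that $\Lambda_0$ is strictly increasing, $\mu(\{\tau\})>0$, and $N(\tau)$ has an exponential moment. Let $\mathbf W$ be continuous in the visit times, with eigenvalues between two positive constants. Then*
$$n^{1/3}\{\hat\Lambda_n(t_0)-\Lambda_0(t_0)\}\Rightarrow(4\lambda V_W)^{1/3}Z,\qquad V_W=\frac{\int(\mathbf W\Sigma\mathbf W)_{00}\,dG}{g_0\,(\int W_{00}\,dG)^2}.$$

Suppose $\Sigma^{-1}$ is bounded. The Cauchy–Schwarz inequality gives $W_{00}^2\le(\mathbf W\Sigma\mathbf W)_{00}(\Sigma^{-1})_{00}$, and a second application gives
$$V_W\ge V_{GLS}:=\Big\{g_0\int(\Sigma^{-1})_{00}\,dG\Big\}^{-1},$$
with equality at $\mathbf W=\Sigma^{-1}$. This is the constant found by Wang (2003) for kernel estimators.

For bounded $w(\mathbf s)$ with $\bar w=\int w\,dG>0$, and square-integrable $\phi(\mathbf s,\mathbf x)$, the function $(1-w/\bar w)y+w\phi/\bar w$ is a $\|\cdot\|_P$-limit of neutral functions. Hence
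$$g_0V\le\|w(y-\phi)\|_P^2/\bar w^2.\tag{4.1}$$
Now $1/(\Sigma^{-1})_{00}$ is the mean squared error of the best affine predictor of $N(t_0)$ from $N(\mathbf s)$. Taking this predictor as $\phi$, and $w=(\Sigma^{-1})_{00}$, shows that $V\le V_{GLS}$. The ratio $V_{GLS}/V$ is the factor by which GLS must enlarge the sample to reach the scale in Theorem 2.

### 4.2. The loss can be unbounded

**Proposition 1.** *Fix any visit law satisfying Condition B with $G(\mathbf s\ne\emptyset)>0$. Then $V_{GLS}/V$ is unbounded over Cox processes satisfying Conditions A and C.*

### 4.3. Mixed Poisson processes

**Proposition 2.** *Assume Conditions A and B. Given a frailty $\alpha\ge0$ of mean one, let $N$ be Poisson with mean $\alpha\Lambda_0$, where $\Lambda_0$ is continuous and strictly increasing. If $\alpha$ is constant or gamma, then $V=V_{GLS}$. The converse holds whenever, with positive $G$-probability, the visit at $t_0$ is the last but not the first.*

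The Poisson and gamma-mixed Poisson families simulated by Hu, Lagakos and Lockhart (2009) are thus exceptional. For another frailty, let $\alpha$ be $0$ or $2$ with equal probabilities and let $\Lambda_0(t_0)=9$. With one earlier visit $s$ at which $\Lambda_0(s)=3$, the best affine and nonlinear prediction errors are $15$ and $6+72/(1+e^6)$. If that visit falls in a narrow enough window around $s$, (4.1) gives $V_{GLS}/V>2.4$.

### 4.4. At most two visits

Let $\boldsymbol\xi_m=(1\{N(t_0)>j\})_{0\le j<m}$ and $\Gamma_m(\mathbf s)=\mathrm E\operatorname{Cov}\{\boldsymbol\xi_m\mid N(\mathbf s)\wedge m\}$.

**Proposition 3.** *Under Conditions A–C, if $K\le2$, then*
$$V=\frac1{g_0}\lim_{m\to\infty}\mathbf 1'\Big\{\int\Gamma_m(\mathbf s)^{-1}G(d\mathbf s)\Big\}^{-1}\mathbf 1.$$

In this case the efficient procedure weights each level of the count separately.

## 5. Final Remarks

The results are asymptotic. The powers of $\log n$ in Section 3 were chosen to simplify the proofs, and we have not studied finite samples. Condition B excludes Poisson visit times and exactly periodic visits. Visits that depend on the counts are not covered either.

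Theorem 1 lets the Lipschitz radius $L$ shrink. For fixed $L$ our upper bound remains valid, but we do not claim that it is sharp. Theorem 2(c) concerns the noise level of an isotonic limit. It does not say that isotonic regression is the best use of the adjusted counts under every loss.

## Appendix. Some Technical Details

Below, $c$ and $C$ are positive constants that do not depend on $n$. Note that $Df\equiv0$ implies $Df^{(m)}\equiv0$, because $Df^{(m)}(\omega)$ equals $Df(\omega\wedge m)$ if $\omega(t_0)\le m$, and equals $0$ otherwise.

### A. The dual form of the bound

Let $p_P(\mathbf s,\mathbf x,y)=P\{N(\mathbf s)=\mathbf x,N(t_0)=y\}$. Say that $P$ is *positive up to $m$* if $p_P$ is bounded away from zero over all schedules with gaps at least $\epsilon/2$, and all counts that are at most $m$ and nondecreasing in time. Condition C implies this for every $m$, since the likelihood ratio against a unit Poisson process is at least $c^{N(\tau)}e^{-C\tau}$.

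A *direction* is a finitely supported signed measure $\nu$, of total mass one, on paths that jump at $t_0$. Put
$$d_\nu(\mathbf s,\mathbf x,y)=\nu\{\omega(\mathbf s)=\mathbf x,\ \omega(t_0)=y\}-\nu\{\omega(\mathbf s)=\mathbf x,\ \omega(t_0-)=y\},$$
and $\mathcal I_P(\nu)=\int\sum_{\mathbf x,y}(d_\nu^2/p_P)\,dG$. Since $\int D\psi\,d\nu=\int\sum\psi\,d_\nu\,dG$, whenever $\mathcal I_P(\nu)$ is finite we have
$$\Big(\int D\psi\,d\nu\Big)^2\le\|\psi\|_P^2\,\mathcal I_P(\nu).\tag{A.1}$$

**Lemma 1.** *Suppose that (i) $N(\tau)\le m$ and $P$ is positive up to $m$, or that (ii) Condition C holds. Then $1/V(P)=g_0\inf_\nu\mathcal I_P(\nu)$. In case (i), only paths with at most $m$ jumps are used.*

**Proof.** Taking $\psi=y-f$ in (A.1) gives $g_0V\ge1/\inf\mathcal I_P(\nu)$.

For the reverse inequality, work in the Hilbert space with norm $\|\cdot\|_P$. By positivity, each permitted path defines an element $S_\omega=d_\omega/p_P$, and $D\psi(\omega)=\langle\psi,S_\omega\rangle$. Let $\Pi$ project on the closed span of these elements. As $\langle y,S_\omega\rangle=1$,
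$$\|\Pi y\|_P^2=1/\inf\mathcal I_P(\nu).$$
The function $f=y-\Pi y$, set to zero on impossible counts, has $Df=0$ on the permitted paths.

In case (i), $f^{(m)}$ is neutral and equals $f$ almost surely, which finishes the proof.

In case (ii), every $f^{(m)}$ is neutral. After the $m$th event, the conditional probability of no further event is at least $e^{-C\tau}$. So the probability that the counts truncated at $m$ equal $(\mathbf x,y)$ is at most $e^{C\tau}p_P(\mathbf s,\mathbf x,y)$. With $x^*$ the largest entry of $(\mathbf x,y)$, it follows that
$$\|f-f^{(m)}\|_P\le\|f1\{x^*>m\}\|_P+e^{C\tau/2}\|f1\{x^*=m\}\|_P\to0.\qquad\square$$

### B. The lower bound in Theorem 1

Note that $\int k^2=2z^3/3$, and put $k_n(t)=n^{-1/3}k\{n^{1/3}(t-t_0)\}$.

**Lemma 2.** *Let $P^\circ$ be positive up to $m$, with a finite fourth moment and a mean that is Lipschitz near $t_0$. Let $\nu$ be a direction on paths with at most $m$ jumps, and let $L\le\lambda/\|\nu\|_1$. There are laws $P_{n,\pm}\to P^\circ$ in total variation, with fourth moments at most that of $P^\circ$ plus $o(1)$, whose means on $I_n$ are*
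$$a_n+\lambda(t-t_0)\pm k_n(t)$$
*for some constants $a_n$. For any tests between them based on the panel counts, the larger error probability has lower limit at least*
$$\Phi\big[-\{2z^3g_0\,\mathcal I_{P^\circ}(\nu)/3\}^{1/2}\big].$$

**Proof.** Obtain $P_n^\circ$ from $P^\circ$ by deleting all events in $I_n$. Let $[\omega^t]$ be the point mass at the path obtained from $\omega$ by moving its jump at $t_0$ to $t$. For large $n$, the paths charged by $\nu$ have no other jump in $I_n$. Put $\pi=\lambda|\nu|/\|\nu\|_1$ and
$$P_{n,\pm}=(1-\lambda|I_n|)P_n^\circ+\int_{I_n}\sum_\omega\{\pi(\omega)\pm k_n'(t)\nu(\omega)\}[\omega^t]\,dt.$$
These are probability laws, because $|k_n'|\le L$ and $\int k_n'=0$. The claims about convergence, moments and means follow directly from the formula.

Given a schedule with no visit in the support of $k_n$, the counts have the same law under both hypotheses. Given a visit at $t$ in that support and other visits $\mathbf s$, their probabilities are
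$$p_{n,t}\pm k_n(t)\,d_\nu .$$
Indeed, $k_n'$ integrates to $k_n(t)$ before $t$ and to $-k_n(t)$ after $t$. Here $p_{n,t}\to p_{P^\circ}$ uniformly, and $p_{n,t}$ is bounded below wherever $d_\nu\ne0$.

A subject's log likelihood ratio is therefore $2\rho+O(|\rho|^3)$, where $\rho=k_n(T)d_\nu/p_{n,T}=O(n^{-1/3})$. Under the two hypotheses,
$$n\mathrm E\rho\to\pm\sigma^2,\qquad n\mathrm E\rho^2\to\sigma^2:=g_0\,\mathcal I_{P^\circ}(\nu)\int k^2.$$
The full log likelihood ratio converges in law to $N(\pm2\sigma^2,4\sigma^2)$. The Neyman–Pearson lemma gives the bound $\Phi(-\sigma)$. $\square$

Now let $0<\delta<V$; the case $V=0$ is trivial. Take $P^\circ=(1-\gamma)P^{(m)}+\gamma P_1^{(m)}$, where $P_1$ is the unit Poisson law and the superscript denotes truncation of paths at $m$. This law satisfies case (i) of Lemma 1. For neutral $f$,
$$\|y-f\|_{P^\circ}\ge\sqrt{1-\gamma}\,\|y\wedge m-f^{(m)}\|_P\ge\sqrt{1-\gamma}\,\big\{\sqrt{g_0V}-\|(y-m)_+\|_P\big\}.$$
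For large $m$ and small $\gamma$ we thus have $V(P^\circ)>V-\delta$, $\|P^\circ-P\|_1<\delta$, and $\mathrm E_{P^\circ}N(\tau)^4<\mathrm E_PN(\tau)^4+1$. Lemma 1 supplies a direction with $g_0\mathcal I_{P^\circ}(\nu)<1/(V-\delta)$.

Apply Lemma 2 with some $z'>z$ in place of $z$. For small $L$ and large $n$, both laws lie in $\mathcal P_n(\delta,L)$, and their means at $t_0$ are $a_n\pm z'(L/n)^{1/3}$. Comparing an estimator with $a_n$ gives a test. Hence
$$\liminf_nR_n(\delta,L)\ge\Phi\Big(-\sqrt{\frac{2z'^3}{3(V-\delta)}}\Big).$$
Let $z'\downarrow z$ and $\delta\downarrow0$. $\square$

### C. The adjusted counts

In this part $P_n\in\mathcal P_n(\delta_n,L)$, with mean $\Lambda_n$, and $\limsup\delta_n\le\delta$. For large $n$, a subject has at most one visit in $I_n$.

The other visits of a subject seen in a block $A$ avoid an open interval around $A$. Jumps can be moved within that interval, keeping their order, without changing $\omega(\mathbf s)$. So if $H$ is $\hat G_A$ or a mixture of the $G_t$ with $t\in A$, then $|f|_{u,H}$ is the same for all $u$ in the closure of $A$. We write it as $|f|_H$.

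Let $Q_t(f)$ be the second moment of $N(T)-f$ given $T=t$, under $P_n$. Let $A_0$ be the block containing $t_0$. Define $v_n$ so that $g_0v_n$ is the variance of $N(T)-\hat f_{A_0}$ given $T=t_0$, with $\hat f_{A_0}$ held fixed.

**Lemma 3.** *There is a function $\eta$, not depending on $L$, with $\eta(\delta)\to\eta(0)=0$ as $\delta\downarrow0$, such that the following hold with probability tending to one.*

1. *$|\hat f_A|_{G_t}\le2\ell^{-2}$ and $Q_t(\hat f_A)\le C$ for all blocks $A\subset I_n$ and all $t\in A$.*
2. *$v_n\le V+\eta(\delta)+o(1)$. Under Condition C with $\delta=0$, $v_n=V+o(1)$.*
3. *The distance from $t_0$ to the ends of $A_0$ exceeds $\ell^{1/2}n^{-1/3}$.*

**Proof.** Claim 3 follows from the random offset.

Functions in $\mathcal C_n$ are constant on each of at most $\ell^C$ atoms. For any path, the integrand in (2.1) is constant on each of at most $\ell^C$ boxes. With probability tending to one, every block has at least $cn^{2/3}$ pilot visits, and given their number these are i.i.d.

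Apply the Vapnik–Chervonenkis inequality to boxes. Apply Chebyshev's inequality to the indicator of each atom and to its product with $N(T)$. In one block, all these empirical means are within $n^{-1/12}$ of their expectations, except with probability $O(\ell^Cn^{-1/2})$. There are $O(n^{1/3})$ blocks, so a union bound applies.

Within a block in $I_n$, $G_t$ varies by $O(b_n)$ and $N$ jumps with probability $O(b_n)$. By the Cauchy–Schwarz inequality, $Q_t(f)$ and the corresponding variance vary by $O(\ell^6b_n^{1/2})$. Consequently, uniformly in $f\in\mathcal C_n$ and $t\in A\subset I_n$,
$$|f|_{\hat G_A}=|f|_{G_t}+o(\ell^{-2}),$$
and the averaged criterion (3.1), less its value at $0$, is $Q_t(f)-Q_t(0)+o(1)$. It follows that
$$Q_t(\hat f_A)\le Q_t(f)+o(1)\quad\text{whenever }f\in\mathcal C_n,\ |f|_{G_t}\le\ell^{-2}/2.\tag{C.1}$$
Taking $f=0$ completes the proof of claim 1.

Next fix a neutral $f=f^{(m)}$, and put $F=\max_{\mathbf x,y}|f|$. For each $(\mathbf x,y)$, average $f$ under $G$ within the cells to obtain $\bar f$. Clip $\bar f$ at $\pm\ell^3$ to obtain $f_n\in\mathcal C_n$. Since the cells shrink, $\max_{\mathbf x,y}|f_n-f|\to0$ in $L_2(G)$.

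For any path, $\omega\wedge m$ is constant on all but at most $m$ grid intervals. The cells involving those intervals have $G$-mass at most $Cm\ell^{-5}$. On every other cell, $f$ and $\bar f$ contribute equally to (2.1). As $Df\equiv0$,
$$|f_n|_G\le4\|F\|_{L_2(G)}(Cm\ell^{-5})^{1/2}+2\|F\|_{L_2(G)}^2\,\ell^{-3}=o(\ell^{-2}),$$
where the second term accounts for clipping. Thus (C.1) applies to $f_n$, and
$$g_0v_n\le\|y-f\|_{P_n}^2+o(1)\le\|y-f\|_P^2+C_f\sqrt\delta+o(1).$$
The last step uses the fourth moment bound. Taking the infimum over $f$ defines $\eta$ and gives the upper bound in claim 2.

Finally, under Condition C with $\delta=0$, positivity gives $\mathcal I_{P_n}(\nu)\to\mathcal I_P(\nu)$ for each direction. Apply (A.1) under $P_n$ to $y-\hat f_{A_0}$ minus its mean. This gives $g_0v_n\ge1/\mathcal I_P(\nu)-o(1)$, and Lemma 1 finishes the proof. $\square$

From now on we condition on an arbitrary sequence of pilots and offsets with these properties, and pass to a subsequence along which $v_n\to v$.

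Write $\sum^u$ for the sum over visits in $(t_0,t_0+un^{-1/3}]$. For $u<0$ it denotes minus the sum over $(t_0+un^{-1/3},t_0]$. Put $r_n=n^{4/21}/2$.

**Lemma 4.** *The process $M_n(u)=n^{-1/3}\sum^u\{Y-\Lambda_n(T)\}$ converges weakly on compact sets to $g_0\sqrt v\,\mathbb B$. Moreover, for each $\gamma>0$,*
$$\lim_{R\to\infty}\limsup_n\Pr\Big\{\sup_{R\le|u|\le r_n}\frac{|M_n(u)|}{u^2}>\gamma\Big\}=0,\qquad\sup_u|M_n(u)|=o_p(r_n^2).\tag{C.2}$$

**Proof.** Take a block $A\subset I_n$ with left end $a$. Write $f=\hat f_A$ and $q(t)=\mathrm E(U\mid T=t)$. Summing over the jumps of $N$ gives the key identity
$$q(t)-q(a)=\int\mathrm Ef\{\mathbf s,N(\mathbf s),N(a)\}\,(G_t-G_a)(d\mathbf s)+\mathrm E\int_{(a,t]}D_{u,G_t}f(N)\,dN(u).$$
By Condition B, the first term is affine in $t$ up to $O(\ell^3b_n^2)$. By Lemma 3, the second is at most $2\ell^{-2}\{\Lambda_n(t)-\Lambda_n(a)\}$ in absolute value. So $q$ is within $Cn^{-1/3}/\ell$ of an affine function on $A$.

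Let $E_A$ be the event that $A$ has at least $cnb_n$ visits and that their times have empirical variance at least $cb_n^2$. By exponential inequalities, all the $E_A$ hold with probability tending to one. On $E_A$, the supremum over $A$ of an affine function is at most $C$ times its root mean square at the visits.

The line $\hat q_A$ is a projection of rank two. Given the times in $A$, the errors $U-q(T)$ are independent and centred, with bounded variances. Hence, on $E_A$,
$$\mathrm E\big(\sup\nolimits_A|\hat q_A-q|^2\mid\text{times in }A\big)\le Cn^{-2/3}/\ell.\tag{C.3}$$

Now write
$$Y-\Lambda_n(T)=e+(\hat q_A-q)(T),\qquad e=N(T)-\Lambda_n(T)-U+q(T).$$
Given the times in $I_n$, the $e$'s are independent and centred, with bounded variances and fourth moments $O(\ell^{12})$. In $A_0$ their variances are $g_0v+o(1)$. The invariance principle for triangular arrays and (C.3) give the weak convergence.

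By Doob's inequality and (C.3), the expectation of $\sup_{|u|\le R}|M_n(u)|$ on $\bigcap E_A$ is at most $C(\sqrt R+R\ell^{-1/2})$ for $1\le R\le r_n$. Markov's inequality, summed over dyadic ranges of $|u|$, gives the first part of (C.2).

For the second part, the raw terms $N(T)-\Lambda_n(T)$ contribute $O_p(n^{1/6})$ uniformly, by Doob's inequality for each visit number. In every block of $J$ the adjustments are least squares residuals. They sum to zero, and their absolute values sum to at most $\ell^3$ times the number of visits. They therefore contribute $O_p(\ell^4n^{1/3})=o_p(r_n^2)$. $\square$

### D. The upper bound in Theorem 1, and Theorem 2

**The upper bound.** With $h_n$ defined as in Theorem 2,
$$n^{1/3}\{\hat\theta_n-\Lambda_n(t_0)\}=\frac{\int kh_n}{\int k}+\frac{\int k\,dM_n}{g_0\int k}+o_p(1).$$
Since $k$ is even and $|h_n(u)-\lambda u|\le L|u|$, the first term is at most $zL^{1/3}-\int k^2/\int k$ in absolute value. By Lemma 4 and integration by parts, the second converges to a centred normal variable with variance $v\int k^2/(\int k)^2$.

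Each error probability thus has upper limit at most $\Phi\{-(\int k^2/v)^{1/2}\}$, where $v\le V+\eta(\delta)$. The laws, pilots and subsequences were arbitrary. Letting $\delta\downarrow0$ completes the proof of Theorem 1. $\square$

The next lemma is the standard switching argument (Groeneboom (1985); Kim and Pollard (1990)).

**Lemma 5.** *Let $\check\Lambda_n$ be the isotonic regression of responses $Y$ on the visit times, with weights $w\in[c,C]$. Suppose that $P_n\in\mathcal P_n(\delta_n,L)$, $h_n\to h$, and $n^{-2/3}\sum^uw\to au$ in probability. Suppose that $M_n(u)=n^{-1/3}\sum^uw\{Y-\Lambda_n(T)\}$ converges weakly on compact sets to $\sigma\mathbb B$ and satisfies (C.2). Then $n^{1/3}\{\check\Lambda_n(t_0+un^{-1/3})-\Lambda_n(t_0)\}$ converges to $\mathcal Z_{h,\sigma^2/a^2}$ in finite-dimensional distributions.*

**Proof.** For real $x$, consider
$$u\mapsto M_n(u)+n^{-1/3}\sum\nolimits^uw\{\Lambda_n(T)-\Lambda_n(t_0)-xn^{-1/3}\}.$$
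The rescaled estimator at $u_0$ is below or above $x$ according as the minimizers lie to the right or left of $u_0$. The process converges on compact sets to $\sigma\mathbb B(u)+a\int_0^u(h-x)$, jointly for finitely many $x$.

We have $|h_n(u)|\ge\lambda(|u|\wedge r_n)/2$, and $g$ is positive near $t_0$. So for large $R$, with probability tending to one, the second term exceeds $c(|u|\wedge r_n)^2$ for all $|u|\ge R$. By (C.2), the minimizers are $O_p(1)$.

If $\sigma>0$, the limit has a unique minimizer almost surely (Kim and Pollard (1990, Lemma 2.6)). By the law of the iterated logarithm, it equals a given point with probability zero. If $\sigma=0$, the minimizer is $h^{-1}(x)$. The argmin continuous mapping theorem gives the result. $\square$

**Proof of Theorem 2.** Parts (a) and (b) follow from Lemmas 3–5 with $w=1$ and $a=g_0$. When $h(u)=\lambda u$, Brownian scaling shows that $\mathcal Z_{h,v}(0)$ has the law of $(4\lambda v)^{1/3}Z$.

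For (c), let $\check\Lambda_n$ be the estimators. Fix a direction $\nu$ and apply Lemma 2 with $P^\circ=P$, $z=1$ and $L$ small. Test between $P_{n,\pm}$ by the sign of
$$\int k(u)\,n^{1/3}\{\check\Lambda_n(t_0+un^{-1/3})-a_n\}\,du.$$
By the hypothesis and monotonicity, this converges in law to $\int k\,d\underline X_\pm$. Here $\underline X_\pm$ is the greatest convex minorant of
$$X_\pm(u)=\lambda u^2/2\pm\int_0^uk+\sqrt v\,\mathbb B(u).$$
The drift has second derivative at least $\lambda/2$. Comparison with a line parallel to its tangent at $u$ gives
$$0\le X_\pm(u)-\underline X_\pm(u)\le\sup_s\big[\sqrt v\{\mathbb B(u)-\mathbb B(u+s)\}-\lambda s^2/4\big].$$
The right side has a finite mean that depends on neither $u$ nor $L$. Integration by parts then gives
$$\mathrm E\Big|\int k\,d(X_\pm-\underline X_\pm)\Big|\le C\int|k'|=2CL^{1/3}.$$
Also $\int k\,dX_\pm$ is $N(\pm2/3,\,2v/3)$. As $n\to\infty$ and then $L\downarrow0$, the errors of the test tend to $\Phi[-\{2/(3v)\}^{1/2}]$. Lemma 2 forces $1/v\le g_0\mathcal I_P(\nu)$, and Lemma 1 gives $v\ge V$. $\square$

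### E. Proof of Theorem 3

Put $\Delta=\hat\Lambda_n-\Lambda_0$ and $\langle f_1,f_2\rangle_W=\mathrm E\{f_1(\mathbf T)'\mathbf Wf_2(\mathbf T)\}$. The associated norm is equivalent to that of $L_2(\mu)$. We use the following results of van der Vaart and Wellner (1996).

- Uniformly bounded monotone functions have $L_2$ bracketing entropy $O(1/\zeta)$ at scale $\zeta$ (Theorem 2.7.5).
- If a class has radius $r$ and bracketing integral $\mathcal J$, its empirical process has expected supremum $O\{\mathcal J+\mathcal J^2/(r^2\sqrt n)\}$. This holds in the $L_2$ norm for bounded classes, and in the Bernstein norm in general (Lemmas 3.4.2 and 3.4.3).

*Global rate.* Comparing $\hat\Lambda_n$ with the zero function and using $\mu(\{\tau\})>0$ shows that $\hat\Lambda_n(\tau)\le C$ with probability tending to one. For bounded $\Lambda$, a change $d$ in $\Lambda$ changes a subject's criterion by at most $C\{1+N(\tau)\}\sum_j|d(T_j)|$. By independence and the exponential moment, a small fixed multiple of this has Bernstein norm $O(\|d\|_{L_2(\mu)})$. Thus $\mathcal J=O(\sqrt r)$ at radius $r$, while the expected excess criterion is $\|\Lambda-\Lambda_0\|_W^2$. The rate theorem (their Theorem 3.4.1) gives $\|\Delta\|_{L_2(\mu)}=O_p(n^{-1/3})$.

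*Linear functionals.* Let $\varphi$ be Lipschitz with $\varphi(0)=0$. Then $\hat\Lambda_n+\zeta\varphi(\hat\Lambda_n)$ is feasible for small $|\zeta|$, so
$$\sum_i\varphi(\hat{\boldsymbol\Lambda}_i)'\mathbf W_i(\mathbf N_i-\hat{\boldsymbol\Lambda}_i)=0.$$
The summands range over a class with a finite bracketing integral. Hence $\langle\varphi(\hat\Lambda_n),\Delta\rangle_W=O_p(n^{-1/2})$. Replacing $\varphi(\hat\Lambda_n)$ by $\varphi(\Lambda_0)$ costs $O_p(n^{-2/3})$. As $\Lambda_0$ is strictly increasing, the functions $\varphi(\Lambda_0)$ are dense in $L_2(\mu)$. The global rate and the Riesz representation now give
$$\int\Delta\,\beta\,d\mu=o_p(n^{-1/3})\quad\text{for every }\beta\in L_2(\mu).\tag{E.1}$$

*Local limit.* By the optimality conditions, $\hat\Lambda_n$ is the positive part of the isotonic regression, with weights $W_{jj}$, of the responses $\hat\Lambda_n(T_j)+\{\mathbf W(\mathbf N-\hat{\boldsymbol\Lambda})\}_j/W_{jj}$. The process in Lemma 5 is then
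$$M_n(u)=n^{-1/3}\sum\nolimits^u\{\mathbf W(\mathbf N-\boldsymbol\Lambda_0)\}_j-n^{-1/3}\sum\nolimits^u\sum_{l\ne j}W_{jl}\Delta(T_l).$$
As in Lemma 4, the first term satisfies (C.2) and converges to $\sigma\mathbb B$, with $\sigma^2=g_0\int(\mathbf W\Sigma\mathbf W)_{00}\,dG$.

With $\Delta$ held fixed and $|u|\le r_n$, the second term has mean
$$n^{2/3}\int_{t_0}^{t_0+un^{-1/3}}g(t)\int\Delta\,\beta_t\,d\mu\,dt,$$
where $\beta_t$ is the $\mu$-density of $A\mapsto\int\sum_{l\ne0}W_{0l}1\{s_l\in A\}\,dG_t$. By Condition B and continuity of $\mathbf W$, the $\beta_t$ are uniformly bounded and tend to $\beta_{t_0}$ in $L_2(\mu)$. This mean is therefore $O_p(1)|u|$ uniformly, and by (E.1) it is $o_p(1)$ on compact sets.

For the centred part, take $|u|\le R$ with $1\le R\le r_n$, and $\|\Delta\|_{L_2(\mu)}\le\gamma=n^{-1/6}$. Put $s=Rn^{-1/3}$. The class is bounded, with radius $O(\gamma\sqrt s)$ and bracketing entropy $O(\sqrt s/\zeta)$. Its contribution to $M_n$ has expected supremum $O(\sqrt{R\gamma}+n^{-1/6})$.

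Finally, over all $u$, the second term is at most $Cn^{-1/3}\sum_{i,l}|\Delta(T_{il})|$, which is $O_p(n^{1/3})$ by the global rate and the entropy bound. So it satisfies (C.2) and vanishes on compact sets. Lemma 5 with $a=g_0\int W_{00}\,dG$ completes the proof. $\square$

### F. Proofs of the propositions

**Proposition 1.** Let $X$ be uniform on $\{-1,0,1\}$. Let $\varphi$ be smooth and supported in $(t_0-\epsilon,t_0+\epsilon)$, with $|\varphi'|\le1$ and $\varphi(t_0)>0$. Given $X$, let $N$ be Poisson with intensity $\beta\{3+X+X^2\varphi'(t)\}$. Conditions A and C hold.

The variable $X^2$ is uncorrelated with the count at every other visit. Its covariance with $N(t_0)$ is $\beta\varphi(t_0)\operatorname{Var}X^2$. Every affine predictor therefore has mean squared error at least $\beta^2\varphi(t_0)^2\operatorname{Var}X^2$, and $V_{GLS}\ge c\beta^2$.

If $\mathbf s\ne\emptyset$, let $\hat X$ be the point of $\{-1,0,1\}$ nearest to $N(s_1)/(\beta s_1)-3$. By Chebyshev's inequality, $\Pr(\hat X\ne X)=O(1/\beta)$. Let $\phi$ be $\mathrm E\{N(t_0)\mid X\}$ evaluated at $\hat X$. Its mean squared error is $O(\beta)$. Then (4.1) with $w=1\{\mathbf s\ne\emptyset\}$ gives $V=O(\beta)$. Let $\beta\to\infty$. $\square$

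**Proposition 2.** Suppose $\alpha$ is constant or gamma. Let $S$ be the derivative of $\log p_P$ with respect to $\Lambda_0(t_0)$, holding $\Lambda_0(\mathbf s)$ fixed. It is the ratio of the count increment to the mean increment over the gap before $t_0$, minus the same ratio over the gap after $t_0$. At a last visit, the second ratio is replaced by $\mathrm E\{\alpha\mid N(t_0)\}$.

In either case $S$ is affine in the counts. It has mean zero, covariance one with $N(t_0)$, and covariance zero with $N(\mathbf s)$. Hence $\|S\|_P^2=\int(\Sigma^{-1})_{00}\,dG$.

Differentiating a Poisson expectation with respect to its mean amounts to adding an event. For neutral $f$ this gives
$$\langle f,S\rangle=\mathrm E\{\alpha\,Df(N+1_{[t_0,\tau]})\}=0.$$
So $\langle y-f,S\rangle=1$, and the Cauchy–Schwarz inequality yields $V\ge V_{GLS}$.

Conversely, suppose $V=V_{GLS}$. By (4.1) with $w=(\Sigma^{-1})_{00}$, the regression of $N(t_0)$ on $N(\mathbf s)$ is affine for $G$-almost every $\mathbf s$. Take such a schedule with $t_0$ last and $s$ the preceding visit. Then $\mathrm E\{\alpha\mid N(s)=j\}$ is affine in $j$.

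With $p_j=P\{N(s)=j\}>0$, this says that $(j+1)p_{j+1}=(a+bj)p_j$ for all $j$. The positive probability sequences satisfying this recursion are Poisson or negative binomial, as in Johnson (1957). Poisson mixtures are identifiable, so $\alpha$ is constant or gamma. $\square$

**Proposition 3.** Let $f=f^{(m)}$ be neutral. For $j<m$, put $\Delta_j(s,x)=f(s,x,j+1)-f(s,x,j)$.

Compare two paths that jump from $j$ to $j+1$ at $t_0$ and differ only on an interval, where one equals $x$ and the other $x+1$. Neutrality shows that $\Delta_j(s,x+1)-\Delta_j(s,x)$ has $G$-integral zero over that interval. The interval is arbitrary on either side of $t_0$. So, for almost every $s$, $\Delta_j$ does not depend on the permitted value of $x$.

It follows that
$$y\wedge m-f=\mathbf d(\mathbf s)'\boldsymbol\xi_m-\chi(\mathbf s,x\wedge m),\qquad\int\mathbf d\,dG=\mathbf 1.$$
Conversely, any square-integrable $\mathbf d$ and $\chi$ of this form give a neutral $f$.

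Minimizing the squared norm over $\chi$ leaves $\int\mathbf d'\Gamma_m\mathbf d\,dG$. By positivity up to $m$, $\Gamma_m$ is uniformly positive definite. The minimum is attained at $\mathbf d=\Gamma_m^{-1}(\int\Gamma_m^{-1}dG)^{-1}\mathbf 1$ and equals $\mathbf 1'(\int\Gamma_m^{-1}dG)^{-1}\mathbf 1$. Since $\|y-y\wedge m\|_P\to0$, the formula follows. $\square$
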